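# The price of retaining consistent interactions in near-compatible conditional models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ip and Wang proposed reconciling incompatible conditional distributions by retaining the canonical interactions on which they agree and adjusting only the rest. We ask how much accuracy this costs, for strictly positive full conditionals of $J$ finite-valued variables. The error of a joint distribution is its largest error in a conditional log odds. The price is the worst-case ratio of the least constrained error to the least unconstrained error. For binary variables, we prove that the price has order $\sqrt J$ when all conflicts are two-way, $J/\sqrt{\log J}$ when they are at most three-way, and $J$ once four-way conflicts are allowed. For any numbers of categories, the price of retaining only the consistent interactions of order at most $k\ge2$ is at most $k+1$, and it is at least $k-1/2$ when $J\ge 2k-2$. Among rules that retain every consistent interaction, simple averaging is worst-case optimal within a factor of two.

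*AMS subject classifications:* primary 62E10; secondary 62H17, 60C05

*Keywords:* Canonical parameter; Characterizing set of interactions; Ising model; Near-compatible

## 1. Introduction

When experts disagree, it is natural to keep what they agree on and to negotiate the rest. Ip and Wang [1] brought this principle to conditionally specified distributions. They decomposed each conditional distribution into a characterizing set of interactions (CSOI) and showed that compatibility amounts to agreement of the overlapping interactions. For incompatible models, they suggested holding the consistent interactions fixed and either optimizing or averaging the others [1, Section 4.3]. In their bivariate example, averaging gave a smaller error than pseudo-Gibbs sampling.

Other ways of finding a near-compatible joint include minimizing a discrepancy [2,3] and using the stationary laws of Gibbs samplers [4–6]. See [7] for a review, and [8] for recent error bounds on such samplers. Closest to the interaction-based approach are Janžura and Boček [9], who aggregated distributions in Gibbsian form, and Lowd [10], who averaged Besag's reconstruction [11] over orderings and base cells and assessed the result experimentally. To our knowledge, none of this work considers what is lost by insisting on the consistent interactions. The following example shows that the loss can be serious.

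**Example 1.** Obtain $(X_1|X_2)$ by normalizing the columns of $\mathbf U$, and $(X_2|X_1)$ by normalizing the rows of $\mathbf V$, where

$$\mathbf U=\begin{pmatrix}1&1&1\\1&\delta&\delta\\1&\delta&\delta\end{pmatrix},\qquad \mathbf V=\begin{pmatrix}1&1&1\\1&\delta&\delta\\1&\delta&9\delta\end{pmatrix}.$$

Only the lower right odds ratio is in conflict. Retaining the other three odds ratios, the last-column odds of $\mathbf U$ and the last-row odds of $\mathbf V$ gives a joint proportional to

$$\begin{pmatrix}r&r&9\\r&r\delta&9\delta\\1&\delta&9\delta\end{pmatrix},\qquad r>0.$$

If $r\ge3$, then $P(X_1=3|X_2=1)\le1/7$. If $r\le3$, then $P(X_2=3|X_1=1)\ge3/5$. Both probabilities were specified as $1/3$. Yet the joint proportional to $\mathbf U$ matches every specified probability to within $O(\delta)$.

Thus, for the $L_2$ error on probabilities used in [1], the ratio of the constrained to the unconstrained minimum is unbounded. We therefore measure errors in log odds, the scale of the interactions themselves, and take the largest one. The ratio is then bounded for each number $J$ of variables, and we determine its growth. Throughout, the model consists of one strictly positive conditional distribution for each variable given all the others.

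Section 2 gives the definitions and two standard lemmas. In Section 3, we show that retaining interactions up to order $k$ costs a factor $k+O(1)$ in the worst case, provided $J\ge2k-2$. Section 4 contains the main result: for binary variables, retaining all consistent interactions costs a factor of order $\sqrt J$, $J/\sqrt{\log J}$ or $J$, according to the highest order of conflict allowed. Applications are discussed in Section 5.

## 2. Consistent interactions and the error of a joint distribution

Let $X_i$ take the values $0,\dots,K_i-1$, where $K_i\ge2$. We number the categories in reverse, so that $0$ is the last category of [1]. Every function $f$ on the table has a unique expansion

$$f(x)=\sum_{a\le x}\theta_a(f),\tag{1}$$

where $\le$ is coordinatewise. The $\theta_a$ are the canonical interactions of [1], and $\theta_a(f)$ depends only on the values of $f$ at cells $x\le a$. Put $b(a)=\{i:a_i>0\}$ and call $|b(a)|$ the *order* of $a$.

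Let $f_i(x)$ be the logarithm of the specified probability of $X_i=x_i$ given the other coordinates of $x$. The CSOI of this conditional consists of the numbers $\theta^i_a=\theta_a(f_i)$ with $i\in b(a)$. They are unchanged if a function not depending on $x_i$ is added to $f_i$.

**Definition 1.** The interaction at $a\ne0$ is *consistent* if $\theta_a^i$ is the same for all $i\in b(a)$. Otherwise it is a *conflict*. A positive joint distribution $\pi$ is *$k$-preserving* if $\theta_a(\log\pi)$ equals the common value for every consistent interaction of order at most $k$.

A *step* $x\to x'$ changes one coordinate, say the $i$th. Its specified log odds is $\omega(x,x')=f_i(x')-f_i(x)$.

**Definition 2.** The *error* of $\pi$ is

$$D(\pi)=\max_{x\to x'}\left|\omega(x,x')-\log\frac{\pi(x')}{\pi(x)}\right|.$$

We write $D_k$ for the least error of a $k$-preserving joint.

Thus $D_0$ is the unconstrained minimum, which vanishes exactly for compatible models, and $D_J$ is the minimum when all consistent interactions are retained. Each minimum is the value of a linear program in the interactions, so it is attained. The criterion $D$ is the maximum pairwise difference of Candogan et al. [12], applied to the game with payoffs $f_i$.

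For a walk $\Gamma$ with $|\Gamma|$ steps, let $\omega(\Gamma)$ be the sum of $\omega$ along it. The first lemma is the usual duality for mean cycles; cf. [13].

**Lemma 1 (Cycle).** *$D_0=\sup|\omega(\Gamma)|/|\Gamma|$, where the supremum is over closed walks.*

**Proof.** Call the supremum $\varepsilon$. Increments of $\log\pi$ sum to zero on a closed walk, so $D_0\ge\varepsilon$. Conversely, give each step the cost $\varepsilon+\omega$. No closed walk has negative cost, so there is a least cost $F(x)$ of walking from $0$ to $x$. The inequality $F(x')-F(x)\le\varepsilon+\omega(x,x')$ holds for every step and for its reverse. Hence $\pi\propto e^F$ has error at most $\varepsilon$. ∎

Given an ordering $\sigma$ of the variables, let $x^{(i)}$ be $x$ with the coordinates preceding $i$ set to $0$. Let $x^{[i]}$ be $x^{(i)}$ with the $i$th coordinate also set to $0$. The logarithm of Besag's unnormalized reconstruction is

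$$G_\sigma(x)=\sum_i\{f_i(x^{(i)})-f_i(x^{[i]})\}.\tag{2}$$

The next computation is the one behind the random-order formula for the Shapley value [14].

**Lemma 2 (Ordering).** *For $a\neq0$, $\theta_a(G_\sigma)=\theta^i_a$, where $i$ is the first member of $b(a)$ in $\sigma$. Hence, for any random ordering, $\pi\propto\exp(EG_\sigma)$ is $J$-preserving. For a uniform ordering, its interactions are the arithmetic means of the $\theta_a^i$, $i\in b(a)$.*

**Proof.** By (1), the $i$th term of (2) is the sum of $\theta_a^i$ over those $a\le x$ for which $b(a)$ contains $i$ and no predecessor of $i$. ∎

## 3. Retaining interactions up to a given order

**Theorem 1 (Retention).** *Fix $2\le k\le J$ and any $K_1,\dots,K_J\ge2$. With the supremum taken over incompatible models,*

$$\min\left\{k-\frac12,\ \frac{J+1}2\right\}\le\sup\frac{D_k}{D_0}\le k+1.$$

*Moreover, an error of at most $(k+1)D_0$ is achieved by a joint whose interactions of orders $1,\dots,k$ are the arithmetic means of the specified ones.*

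**Proof.** (I) *Upper bound.* Let $\varepsilon=D_0$ and let $e^F$ be an optimal joint. For a uniform ordering, put $h=EG_\sigma-F$. Up to a constant, $G_\sigma-F$ is given by (2) with $f_i-F$ in place of $f_i$.

Let $\mathcal B$ be the set of cells with at most $k$ nonzero coordinates. Take a step in $\mathcal B$ that changes coordinate $j$, and consider the terms of $G_\sigma-F$. Those after $j$ do not change, and the $j$th changes by at most $\varepsilon$. A term $i$ before $j$ changes by at most $2\varepsilon$, and only if $x_i\ne0$. At most $k-1$ indices $i\ne j$ have $x_i\neq0$, and each precedes $j$ with probability $1/2$. So $h$ changes by at most $k\varepsilon$.

Let $\rho$ be the Hamming distance. Any $x,y\in\mathcal B$ are joined by $\rho(x,y)$ steps within $\mathcal B$, obtained by first changing the coordinates that must become zero. Therefore $h$ is $k\varepsilon$-Lipschitz on $\mathcal B$. McShane's extension [15],

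$$\tilde h(y)=\min_{x\in\mathcal B}\{h(x)+k\varepsilon\rho(x,y)\},$$

equals $h$ on $\mathcal B$ and is $k\varepsilon$-Lipschitz everywhere. Hence $\pi\propto\exp(F+\tilde h)$ has error at most $(k+1)\varepsilon$. On $\mathcal B$, $\log\pi$ and $EG_\sigma$ differ by a constant, so Lemma 2 gives the stated interactions.

(II) *Lower bound.* Take $1\le m,n\le k-1$ with $m+n\le J$. Consider first two groups of binary variables, of sizes $m$ and $n$. Let $u$ and $v$ count the ones in each group, and let $\mathcal L$ be the set of cells with $\min(u,v)\le1$.

In the $(u,v)$-plane, $\mathcal L$ maps to the vertices of an L-shaped chain of $M=m+n-1$ unit squares. Give each boundary edge of the chain the value $1$ counterclockwise. For $1\le t<M$, give the edge that cuts off the first $t$ squares the value $-1+2t/M$, counterclockwise around those squares. The sum around the first $t$ squares is then $t\gamma$, where $\gamma=2+2/M$. This also holds for $t=M$. Thus the sum around each square is $\gamma$.

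Define $\omega$ on steps within $\mathcal L$ by these values, and let $\omega=0$ on all other steps. On a binary table, any antisymmetric assignment of log odds defines a model. Since $|\omega|\le1$, the uniform joint shows that $D_0\le1$.

Assigning $\gamma u$ to each upward step in $v$, and $0$ to steps in $u$, also gives the sum $\gamma$ around each square. The chain is simply connected, so the two assignments differ by the increments of a function $\Phi(u,v)$. The set $\mathcal L$ contains all cells below any of its members. Hence, for $a\in\mathcal L$, the specified interactions equal $\theta_a(\Phi)$, with one exception: for $i$ in the first group and $j$ in the second, variable $j$ adds $\gamma$ to their two-way interaction.

All cells of $\mathcal L$ have order at most $k$. A $k$-preserving joint therefore satisfies

$$\log\pi=\text{const}+\Phi+\sum_{i,j}g_{ij}x_ix_j\quad\text{on }\mathcal L$$

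for some $g_{ij}$. The step from $(0,n)$ to $(1,n)$ in variable $i$ has error $|\sum_jg_{ij}|$. The step from $(m,0)$ to $(m,1)$ in variable $j$ has error $|\sum_i(\gamma-g_{ij})|$. These $m+n$ errors sum to at least $mn\gamma$, so

$$D_k\ge\frac{2mn}{m+n-1}.\tag{3}$$

For a general table, let the log odds depend in the same way on the indicators of $x_i>0$, and give the unused variables uniform conditionals. Still $D_0\le1$. Inequality (3) follows by restricting to the subtable $\{0,1\}^{m+n}\times\{0\}^{J-m-n}$.

If $J\ge2k-2$, take $m=n=k-1$. Otherwise take $m=\lfloor J/2\rfloor$ and $n=\lceil J/2\rceil$. The right side of (3) is then at least $k-1/2$ or $(J+1)/2$, respectively. ∎

## 4. Conflicts of a given order

The models just constructed may have conflicts of high order, whereas models used in practice seldom contain such terms. From now on all variables are binary. Let $Q_d(J)$ be the supremum of $D_J/D_0$ over incompatible models whose conflicts all have order at most $d$. We write $C$ for absolute constants, which may change from line to line, and $\asymp$ for equality up to absolute constant factors.

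**Theorem 2 (Trichotomy).** *For binary variables,*

$$Q_2(J)\asymp\sqrt J,\qquad Q_3(J)\asymp\frac J{\sqrt{\log J}},\qquad Q_d(J)\asymp J\quad(4\le d\le J).$$

*For $d=2,3,4$, the lower bound holds even among models whose nonzero specified interactions all have order $d$.*

Since $1\le Q_d(J)\le J+1$, we may assume that $J$ is large. We prove the upper bounds first.

Let $\omega_j(x)$ be the specified log odds of $X_j=1$, and let $\Delta_jf$ be the value of $f$ at $x_j=1$ minus its value at $x_j=0$. Index the interactions by subsets $b$. The sum of $\omega$ around a square in coordinates $i$ and $j$ is

$$\kappa_{ji}(x)=\Delta_i\omega_j-\Delta_j\omega_i=\sum_{b\supseteq\{i,j\}}(\theta^j_b-\theta^i_b)\prod_{l\in b\setminus\{i,j\}}x_l.\tag{4}$$

Write $\varepsilon=D_0$. By the Cycle Lemma, $|\kappa_{ji}|\le4\varepsilon$.

**Lemma 3 (Two-way conflicts).** *$Q_2(J)\le2\sqrt{J-1}$.*

**Proof.** Let $e^F$ be optimal and put $e_j=\omega_j-\Delta_jF$, so that $|e_j|\le\varepsilon$. Let $c_{ji}$ be the mean of $\Delta_ie_j$ over the table. Then $c_{ji}/2$ is the Fourier coefficient of $e_j$ at $2x_i-1$, and Bessel's inequality gives $\sum_{i\ne j}c_{ji}^2\le4\varepsilon^2$.

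Averaging (4) gives $\theta^j_{ij}-\theta^i_{ij}=c_{ji}-c_{ij}$. So there is a number $\theta_{ij}$ between the two specified values that is within $|c_{ji}|$ of $\theta^j_{ij}$ and within $|c_{ij}|$ of $\theta^i_{ij}$. Use these numbers and retain all other interactions. The error for variable $j$ is at most $\sum_{i\neq j}|c_{ji}|\le2\varepsilon\sqrt{J-1}$. ∎

**Lemma 4 (Three-way conflicts).** *$Q_3(J)\le CJ/\sqrt{\log J}$.*

**Proof.** By (4), each $\kappa_{ji}$ is affine. With $s_l=2x_l-1$, write

$$\kappa_{ji}=\mu_{ji}+\sum_{l\ne i,j}\nu_{jil}s_l,\qquad M_j=\max_{x\in[0,1]^J}\sum_{i\ne j}|\kappa_{ji}(x)|.$$

Let $r=\lfloor\frac12\log_2J\rfloor$, and let $I$ consist of $r$ indices with the largest $M_j$. We claim that

$$\sum_{j\in I}M_j\le C\varepsilon J\sqrt r.\tag{5}$$

(I) *A common setting of the variables.* Choose sign vectors $u^j,s^j$ that attain

$$M_j=\sum_iu^j_i\mu_{ji}+\sum_{i,l}u^j_i\nu_{jil}s^j_l.$$

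Both sums are nonnegative, since otherwise negating $s^j$, or both vectors, would increase the total.

Assign each variable, by a fair coin, to a moving set $\mathcal M$ or a frozen set $\mathcal F$. Put $I'=I\cap\mathcal M$ and

$$\ell_j(s)=\sum_{i\in\mathcal M\setminus\{j\}}u^j_i\beta_{ji}(s),\qquad \beta_{ji}(s)=\mu_{ji}+\sum_{l\in\mathcal F}\nu_{jil}s_l\qquad(j\in I').$$

Each term of $M_j$ survives in $\sum_{j\in I'}\ell_j(s^j)$ with probability $1/4$ if it is in the first sum, and $1/8$ if it is in the second. We may therefore fix a partition with $\sum_{j\in I'}\ell_j(s^j)\ge\frac18\sum_{j\in I}M_j$.

The maximum modulus of an affine function over sign vectors is the sum of the moduli of its coefficients. For independent random signs $g_j$, Khintchine's inequality gives

$$E\Big|\sum_{j\in I'} g_jt_j\Big|\ge\Big(\frac13\sum_{j\in I'} t_j^2\Big)^{1/2}\ge\frac1{\sqrt{3r}}\sum_{j\in I'}|t_j|.$$

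Apply this to each coefficient of $\sum_j g_j\ell_j$. We obtain a single sign vector $s$ on $\mathcal F$ for which

$$\sum_{j\in I'}\sum_{i\in\mathcal M\setminus\{j\}}|\beta_{ji}(s)|\ge\frac1{8\sqrt{3r}}\sum_{j\in I}M_j.\tag{6}$$

(II) *Closed walks.* The terms of (6) with $i\in I$ contribute at most $4\varepsilon r^2$. Divide $\mathcal M\setminus I$ into at most $2^r$ classes according to the signs of $(\beta_{ji}(s))_{j\in I'}$, counting zero as positive.

Take a class $R$ with signs $(g_j)$. Fix the frozen variables at $s$, and choose the moving variables outside $I'\cup R$ uniformly at random. Start with $x_j=(1-g_j)/2$ on $I'$ and $x_i=0$ on $R$. Flip the variables of $I'$ in uniformly random order, and then those of $R$ in uniformly random order. Finally undo the flips of $I'$, and then those of $R$, each in reverse order.

This closed walk bounds a grid with one square for each $(j,i)\in I'\times R$. Up to a common orientation, that square contributes $g_j\kappa_{ji}$. On it, every other moving variable has mean $1/2$. Since $\kappa_{ji}$ is affine, the expected contribution is $g_j\beta_{ji}(s)=|\beta_{ji}(s)|$. The Cycle Lemma gives

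$$\sum_{j\in I'}\sum_{i\in R}|\beta_{ji}(s)|\le2\varepsilon(r+|R|).$$

Hence the left side of (6) is at most $4\varepsilon r^2+2\varepsilon(r2^r+J)\le C\varepsilon J$. This proves (5). In particular, $M_j\le C\varepsilon J/\sqrt r$ for every $j\notin I$.

(III) *The joint distribution.* Order the variables of $I$ first, and the others by independent uniform times $\tau_i\in[0,1]$. By Lemma 2, $\pi\propto\exp(EG_\sigma)$ is $J$-preserving. Since $G_\sigma=\sum_ix_i\omega_i(x^{(i)})$, telescoping $\omega_j(x)-\omega_j(x^{(j)})$ gives

$$\omega_j(x)-\Delta_jG_\sigma(x)=\sum_{i\text{ before }j}x_i\kappa_{ji}(x^{(i)}).$$

The terms with $i\in I$ have total modulus at most $4\varepsilon r$, and there are no others if $j\in I$. For $j\notin I$, let $x^\circ$ be $x$ with the coordinates in $I$ set to zero. Conditioning on $\tau_i=\tau$ shows that the other terms have expectation

$$\int_0^1(1-\tau)\sum_{i\notin I\cup\{j\}}x_i\,\kappa_{ji}\big((1-\tau)x^\circ\big)\,d\tau,$$

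of modulus at most $M_j/2$. Thus $D(\pi)\le4\varepsilon r+C\varepsilon J/\sqrt r$. ∎

One family of models supplies all three lower bounds. Let $d\in\{2,3,4\}$ and $dN\le J$. Take groups $x,y,z^1,\dots,z^{d-2}$ of $N$ variables each. For $N\times N$ matrices $S$ and $A$ with entries $\pm1$, put

$$\lambda_i=\prod_{l=1}^{d-2}\frac{(Az^l)_i}N,\qquad T=\sum_{i,j}S_{ij}x_iy_j\lambda_i,\qquad T'=\sum_{i,j}S_{ij}x_iy_j\lambda_j.$$

Give each $x_i$ its conditional distribution under the joint proportional to $e^{-T'}$. Give every other variable, including any left over, its conditional distribution under the joint proportional to $e^T$.

**Lemma 5 (Obstruction).** *For every $S$ and $A$, this model is incompatible and has $D_J\ge N/2^d$.*

**Proof.** For $m=(m_1,\dots,m_{d-2})$, write $z_m=\prod_lz^l_{m_l}$ and $\alpha_{im}=\prod_lA_{im_l}$. The coefficient of $x_iy_jz_m$ is specified as $-S_{ij}\alpha_{jm}N^{2-d}$ by $x_i$, and as $S_{ij}\alpha_{im}N^{2-d}$ by the other variables in the term. It is a conflict exactly when $\alpha_{im}=\alpha_{jm}$. For each $m$, this holds for at least half of the pairs $(i,j)$. All interactions not of this form are consistent and zero.

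Let $g_{ijm}$ be the coefficient of $x_iy_jz_m$ in $\log\pi$ for a $J$-preserving $\pi$. The signed errors for $x_i$ and $y_j$ are multilinear forms in the other $d-1$ groups, with respective coefficients

$$p_{ijm}=-S_{ij}\alpha_{jm}N^{2-d}-g_{ijm},\qquad q_{ijm}=S_{ij}\alpha_{im}N^{2-d}-g_{ijm}.$$

A sign vector is a difference of two $0$–$1$ vectors, so these forms are bounded by $2^{d-1}D(\pi)$ on sign vectors. Evaluate the form for $x_i$ at $y=S_{i\cdot}$, $z^l=A_{i\cdot}$. Evaluate the form for $y_j$ at $x=S_{\cdot j}$, $z^l=A_{j\cdot}$. This gives

$$2N\cdot2^{d-1}D(\pi)\ge\sum_{i,j,m}S_{ij}(\alpha_{jm}q_{ijm}-\alpha_{im}p_{ijm}).$$

A consistent term contributes $0$, because it is retained. A conflict contributes $2N^{2-d}$, whatever the value of $g_{ijm}$. The sum is therefore at least $N^2$. ∎

It remains to choose matrices that make $D_0$ small. The next lemma is proved in the Appendix.

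**Lemma 6 (Random Sign).** *Let all entries of $S$ and $A$ be independent uniform signs. With probability tending to one as $N\to\infty$, every closed walk $(x(t),y(t),z(t))_{t=0}^L$ in $\{0,1\}^{3N}$ satisfies*

$$\Big|\sum_{t=1}^L\sum_{i,j}S_{ij}x_i(t)\{y_j(t)-y_j(t-1)\}\Big|\le CL\sqrt N,\tag{7}$$

$$\Big|\sum_{t=1}^L\sum_{i,j}S_{ij}x_i(t)\frac{(Az(t))_i}N\{y_j(t)-y_j(t-1)\}\Big|\le CL\sqrt{\log N}.\tag{8}$$

**Proof of Theorem 2.** The upper bounds are Lemmas 3 and 4, and Theorem 1 with $k=J$. For the lower bounds, we combine Lemma 5 with the following estimates of $D_0$.

For $d=2$, take $N=\lfloor J/2\rfloor$. Here $T=T'$, and the increments of $T$ sum to zero on a closed walk. So $\omega(\Gamma)$ is twice the sum in (7). By the Cycle Lemma, some $S$ gives $D_0\le C\sqrt N$.

For $d=3$, take $N=\lfloor J/3\rfloor$. The $y$-steps contribute the sum in (8) to $\omega(\Gamma)$. The $z$-steps contribute the same sum for the pair $(A,S)$, with $y$ and $z$ exchanged. The $x$-steps contribute minus that sum for the pair $(S^{\mathrm T},A)$, with $x$ and $y$ exchanged. The three pairs of matrices have the same distribution, so some choice satisfies all three bounds. It has $D_0\le C\sqrt{\log N}$.

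For $d=4$, let $N$ be the largest power of two not exceeding $J/4$, and let $S=A=H$ be a Hadamard matrix. Then $\|Hw\|_2\le N$ for every $0$–$1$ vector $w$. Each specified log odds is bounded in modulus by $N^{-2}\sum_i|(Hw)_i(Hw')_i|\le1$, where $w,w'$ are two of the groups $y,z^1,z^2$. The uniform joint gives $D_0\le1$, while $D_J\ge J/128$. The same model serves for every $d\ge4$. ∎

## 5. Discussion and applications

### 5.1. Averaging the interactions

The geometric mean of odds ratios in [1] corresponds to the arithmetic mean of interactions. By Theorem 1 with $k=J$, its error is at most $(J+1)D_0$. No rule that retains all consistent interactions, however it resolves the conflicts, can guarantee less than half of this.

For a particular model, equal weights can still be a poor choice.

**Example 2.** In the binary construction for Theorem 1, take $m=1$ and $n=J-1$. Then $\mathcal L$ is the whole table, all conflicts are two-way, and $\gamma=2J/(J-1)$. The boundary walk shows that $D_0=1$. Averaging sets $g_{ij}=\gamma/2$ and has error $J$. The choice $g_{ij}=\gamma/J$ has error $2$.

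### 5.2. Logistic conditional models

Suppose that each conditional is a logistic regression with main effects only. Then every $J$-preserving joint is an Ising model, and by Lemma 3 one of them has error at most $2\sqrt{J-1}\,D_0$.

This order cannot be improved by allowing arbitrary Ising models. An affine function on a binary table has maximum modulus at least half the sum of the moduli of its slopes. In the model with $d=2$, the pair $(x_i,y_j)$ contributes slopes $-S_{ij}-g_{ij}$ and $S_{ij}-g_{ij}$ to the signed errors. Every Ising model therefore has error at least $N/2$, although $D_0\le C\sqrt N$. A nearly optimal joint must contain interactions that all the regressions agree are absent.

With four-way interactions the effect is stronger. Multiply the log odds of the Hadamard model by $J^{-1/2}$. Every specified probability is then within $J^{-1/2}/4$ of $1/2$, so independent fair coins fit almost perfectly. Yet every $J$-preserving joint has a conditional probability of at most $\exp(J^{-1/2}-\sqrt J/128)$.

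### 5.3. Conclusion

Consistent interactions of bounded order can be retained at a price independent of the size of the table. Retaining all of them has an unbounded price, even when the conflicts are of low order. These are worst-case statements about the largest error in log odds, and they do not describe typical fitted models. The leading constants in Theorem 2 remain open, as does the exact value between $(J+1)/2$ and $J+1$ in Theorem 1 for $k=J$.

## Appendix. Proof of the Random Sign Lemma

We use four standard facts about independent uniform signs [16].

- A linear form with coefficient norm at most $v$ exceeds $uv$ in modulus with probability at most $2e^{-u^2/2}$ (Hoeffding's inequality).
- The largest modulus of $K$ such forms has mean at most $v\sqrt{2\log 2K}$.
- A function of $n$ signs that changes by at most $2$ when one sign changes exceeds its mean by more than $u\sqrt n$ with probability at most $e^{-u^2/2}$.
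- The operator norm of $A$ is at most $C\sqrt N$ with probability tending to one.

By adding idle steps, which at most doubles the length, we assume that $L$ is a power of two. A *window* is a dyadic subinterval of $\{1,\dots,L\}$.

**(I) Proof of (7).** We use dyadic splitting, as in the analysis of random tournaments [17]. For $s\le N$, there are at most $(2eN/s)^{2s}$ pairs $u,v\in\{0,\pm1\}^N$ with at most $s$ nonzero entries each. By Hoeffding's inequality and a union bound, with probability tending to one, all such pairs, for all $s$, satisfy

$$|u^{\mathrm T}Sv|\le B(s):=3s^{3/2}\sqrt{\log(2eN/s)}.$$

Set $B(s)=B(N)$ for $s>N$. For a window $W=(t_0,t_1]$, let

$$R(W)=\sum_{t\in W}\{x(t)-x(t_0)\}^{\mathrm T}S\{y(t)-y(t-1)\}.$$

This is zero for a single step. For the whole closed walk it is the sum in (7). If $W$ has halves $W',W''$ of length $s$, then $R(W)-R(W')-R(W'')=u^{\mathrm T}Sv$, where $u$ is the change in $x$ over $W'$ and $v$ is the change in $y$ over $W''$. The left side of (7) is therefore at most $L\sum_{s=1,2,4,\dots}B(s)/s\le CL\sqrt N$.

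The remaining steps prove (8).

**(II) Sums with few switches.** For independent signs $\eta_1,\dots,\eta_n$ and an integer $f\ge1$, let $V(f)$ be the maximum of $|\sum_m\eta_m\xi_m|$ over $0$–$1$ sequences $\xi$ that change value at most $f$ times. We claim that

$$EV(f)\le C_0\sqrt{nf}\tag{9}$$

for an absolute constant $C_0$. This is trivial for $f>n$.

Otherwise, let $q$ be the largest integer with $2^q\le n/f$. For $0\le h\le q$, form $\xi^h$ by cutting $\xi$ into blocks of length $2^h$, the last possibly shorter, and repeating the first entry of each block. There are at most $2(e2^{q-h+1})^f$ possibilities for $\xi^h$. The difference $\xi^h-\xi^{h+1}$ is determined by $\xi^h$ and has at most $f2^h$ nonzero entries. Writing $\xi=\xi^q+\sum_{h<q}(\xi^h-\xi^{h+1})$ gives

$$EV(f)\le C\sqrt{nf}+C\sum_{h<q}\sqrt{f2^h}\sqrt{f(q-h+1)},$$

which proves (9).

Put $Z=\sup_{f\ge1}\{V(f)/\sqrt n-(C_0+2)\sqrt f\}_+$. For $u\ge0$, the third fact gives

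$$P(Z>u)\le\sum_{f\ge1}e^{-(2\sqrt f+u)^2/2}\le e^{-u^2/2}.$$

Hence $Ee^{Z^2/4}\le2$.

A *list* consists of distinct columns $j_1,\dots,j_n$ and signs $g_1,\dots,g_n$. For a fixed list, let $Z_i$ be the variable $Z$ formed from $\eta_m=g_mS_{ij_m}$, and put $Y_i=(Z_i^2-4\log N)_+$. The $Y_i$ are independent and $Ee^{Y_i/4}\le1+2/N$. Therefore

$$P\Big(\sum_iY_i>12n\log N\Big)\le e^2N^{-3n}.$$

There are at most $(2N)^n$ lists of length $n$. With probability tending to one, every list thus satisfies $\sum_iY_i\le12n\log N$.

Write $\|\lambda\|_{(s)}$ for the sum of the $s$ largest $|\lambda_i|$, padding with zeros if $s>N$. Since $Z_i\le2\sqrt{\log N}+\sqrt{Y_i}$, the Cauchy–Schwarz inequality gives

$$\sum_{i\in I}|\lambda_i|Z_i\le C\sqrt{\log N}\,\big(\|\lambda\|_{(s)}+\sqrt n\,\|\lambda\|_2\big)\tag{10}$$

simultaneously for all lists, all vectors $\lambda$ and all sets $I$ with $|I|\le s$.

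**(III) Decomposition of a walk.** Fix $A$ with norm at most $C\sqrt N$, and put $\lambda(t)=Az(t)/N$. Then

$$\|\lambda(t)\|_2\le C,\qquad\|\lambda(t)-\lambda(t')\|_2\le C\sqrt{|t-t'|/N}.\tag{11}$$

It suffices to treat $L\le18N$. Indeed, cut a longer walk into $\lceil L/3N\rceil$ pieces of length at most $3N$, and join each cut point to the origin by a shortest path. This produces closed walks of length at most $9N$ and total length at most $6L$. The added paths cancel in the sum, because reversing a step negates its contribution.

For each $j$, pair the first flip of $y_j$ with the second, the third with the fourth, and so on. Assign each pair to the smallest window containing it. The pair straddles the midpoint of that window, so a window receives at most one pair for each $j$. If $W$ receives $n_W$ pairs, then $\sum_Wn_W\le L$.

Take a window $W$ of length $s$ with $n=n_W\ge1$. Let its assigned flips have times $t_1<\dots<t_{2n}$, columns $j_m$ and directions $g_m=\pm1$. The first $n$ form a list. The last $n$ form another list, containing the same columns with opposite signs. Their contribution to (8) is

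$$\Sigma_W=\sum_i\sum_{m=1}^{2n}g_mS_{ij_m}x_i(t_m)\lambda_i(t_m).$$

Let $\lambda^W$ be the value of $\lambda$ at the start of $W$. Write $\Sigma_W=\Sigma'_W+\Sigma''_W$, where $\Sigma'_W$ has $\lambda^W$ in place of $\lambda(t_m)$.

**(IV) One window.** Let $x_i$ flip $f_i$ times in $W$, so that $\sum_if_i\le s$. The sum $\sum_mg_mS_{ij_m}x_i(t_m)$ vanishes if $f_i=0$. Otherwise its modulus is at most $\sqrt n\,(C\sqrt{f_i}+Z_i+Z'_i)$, where $Z_i$ and $Z'_i$ belong to the two lists. At most $s$ indices have $f_i>0$, so (10) and (11) give

$$|\Sigma'_W|\le C\sqrt n\,\Big(\sqrt s+\sqrt{n\log N}+\sqrt{\log N}\,\|\lambda^W\|_{(s)}\Big).\tag{12}$$

The remainder $\Sigma''_W$ is a linear form in $S$. By (11), its squared coefficients sum to at most $Cns/N$. The form is determined by the initial state of the window, its steps, and which steps are assigned to it. For each $s$ there are at most $2^{3N}(6N+2)^s$ possibilities. Since $S$ is independent of $A$, Hoeffding's inequality and a union bound show that, with probability tending to one, all these forms satisfy

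$$|\Sigma''_W|\le C\sqrt{ns/N}\,\sqrt{N+s\log N}.\tag{13}$$

**(V) Summation.** By (12), (13) and the Cauchy–Schwarz inequality,

$$\Big(\sum_W|\Sigma_W|\Big)^2\le CL\sum_W\Big\{|W|+\log N\Big(n_W+\frac{|W|^2}N+\|\lambda^W\|^2_{(|W|)}\Big)\Big\},\tag{14}$$

where the sums run over windows of length at least two. We have $\sum_W|W|=L\log_2L\le CL\log N$, and $\sum_W|W|^2/N\le2L^2/N\le36L$.

For the last term, (11) gives $\|\lambda^W\|_{(s)}\le\|\lambda(t)\|_{(s)}+Cs/\sqrt N$ for every $t$ in a window $W$ of length $s$. Squaring and averaging over $t\in W$ yields

$$\sum_W\|\lambda^W\|^2_{(|W|)}\le2\sum_{t=1}^L\ \sum_{s=2,4,\dots}\frac{\|\lambda(t)\|_{(s)}^2}s+CL.$$

The averages $\|\lambda\|_{(r)}/r$ are nonincreasing in $r$. Hardy's inequality for the averages of a sequence therefore gives

$$\sum_{s=2,4,\dots}\frac{\|\lambda\|_{(s)}^2}s\le2\sum_{r\ge1}\Big(\frac{\|\lambda\|_{(r)}}r\Big)^2\le8\|\lambda\|_2^2.$$

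So $\sum_W\|\lambda^W\|^2_{(|W|)}\le CL$. The right side of (14) is at most $CL^2\log N$, which proves (8). ∎

## References

[1] E.H. Ip, Y.J. Wang, Canonical representation of conditionally specified multivariate discrete distributions, J. Multivariate Anal. 100 (2009) 1282–1290.

[2] B.C. Arnold, E. Castillo, J.M. Sarabia, Exact and near compatibility of discrete conditional distributions, Comput. Statist. Data Anal. 40 (2002) 231–252.

[3] K.-L. Kuo, C.-C. Song, T.J. Jiang, Exactly and almost compatible joint distributions for high-dimensional discrete conditional distributions, J. Multivariate Anal. 157 (2017) 115–123.

[4] D. Heckerman, D.M. Chickering, C. Meek, R. Rounthwaite, C. Kadie, Dependency networks for inference, collaborative filtering, and data visualization, J. Mach. Learn. Res. 1 (2000) 49–75.

[5] S.-H. Chen, E.H. Ip, Y.J. Wang, Gibbs ensembles for nearly compatible and incompatible conditional models, Comput. Statist. Data Anal. 55 (2011) 1760–1769.

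[6] J. Muré, Optimal compromise between incompatible conditional probability distributions, with application to Objective Bayesian Kriging, arXiv:1703.07233.

[7] I. Ghosh, Finding most nearly compatible conditionals under a finite discrete set-up: An overview and recent developments, Spanish J. Statist. 6 (2024) 21–38.

[8] N. Lin, A. Smith, Y.Q. Zhao, Second-order perturbation bounds for Gibbs samplers under strong spatial mixing, arXiv:2609.13495.

[9] M. Janžura, P. Boček, A method for knowledge integration, Kybernetika 34 (1998) 41–55.

[10] D. Lowd, Closed-form learning of Markov networks from dependency networks, in: Proc. 28th Conference on Uncertainty in Artificial Intelligence, 2012, arXiv:1210.4896.

[11] J.E. Besag, Spatial interaction and the statistical analysis of lattice systems, J. Roy. Statist. Soc. B 36 (1974) 192–236.

[12] O. Candogan, A. Ozdaglar, P.A. Parrilo, Dynamics in near-potential games, Games Econom. Behav. 82 (2013) 66–90.

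[13] R.M. Karp, A characterization of the minimum cycle mean in a digraph, Discrete Math. 23 (1978) 309–311.

[14] L.S. Shapley, A value for n-person games, in: Contributions to the Theory of Games II, Princeton University Press, 1953, pp. 307–317.

[15] E.J. McShane, Extension of range of functions, Bull. Amer. Math. Soc. 40 (1934) 837–842.

[16] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[17] W. Fernandez de la Vega, On the maximum cardinality of a consistent set of arcs in a random tournament, J. Combin. Theory Ser. B 35 (1983) 328–332.
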